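# Parallel Resource Allocation under Acyclic Data Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate allocation subject to link capacities is a positive program, and positive programs can be approximated in polylogarithmic parallel time. Overlay multicast adds data constraints, whose coefficients have both signs. With arbitrary signs, approximation is P-complete. We show that a condition on the sign pattern alone restores fast algorithms. Suppose that the data constraints depend on one another acyclically, that a chain contains at most $d$ of them, and that at most $k$ in a chain have several negative coefficients. Then a deterministic algorithm finds a feasible, $\epsilon$-optimal allocation in parallel time $[O((k+1)(d+1)\log(N/\epsilon)/\epsilon)]^{2k+5}$, where $N$ is the problem size. The objective may be proportional fairness, the minimum rate, or a sum of nonnegative nondecreasing concave utilities. If the constraints with one negative coefficient have unit coefficients and a solution with entries in $[1,S]$, then $d$ can be replaced by $\log(NS)$. This gives parallel approximation schemes for the values of exponentially large covering programs defined by polynomial-size $(\max,+)$ dynamic programs. The dependence on $k$ cannot be reduced to $2^{o(k)}$ unless every problem in P can be solved in time $n^{o(1)}$ on quasi-polynomially many processors.

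## I. Introduction

### A. Motivation

Cui, Xue and Nahrstedt [1] observed that an end host can forward only what it receives. Rates in an overlay must therefore satisfy a *data constraint* $Bx\le0$ in addition to the capacity constraint $Ax\le c$. They showed that enforcing the two separately loses utility, and proved that a joint price iteration converges on a multicast tree. Their step size shrinks as links become more heavily shared, and their analysis gives no convergence time.

Much more is known without the data constraint. Luby and Nisan [2] approximated packing and covering programs in polylogarithmic parallel time, and Young [3] did so for mixed programs. These bounds are *width-independent*: they do not depend on the sizes of the coefficients. They rely on nonnegativity, and approximating a general linear program is P-complete [4].

Data constraints lie between these two cases. They appear whenever one allocated quantity is made from others, as when streams are relayed, multiplexed or merged. This paper asks which systems of data constraints still allow allocation in polylogarithmic time.

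### B. Challenges

One could eliminate the data constraints and call a positive solver. On a tree, the load of a link then becomes a sum of maxima of receiver rates, which stands for exponentially many packing constraints. The general solvers take time polynomial in the logarithm of the number of constraints, so their guarantee becomes polynomial in the original size. Multiplexing nests the sums and maxima more deeply.

Merging creates a second difficulty. If a stream can be assembled from several suppliers, the demands of the receivers no longer determine a least rate for each flow. Even the congestion caused by a given demand is then the value of an optimization problem.

### C. Contributions

We treat a proportionally fair allocation together with its prices as the basic object. A short bidding procedure carries this object through a whole circuit of sums and maxima. Its cost depends on the logarithm of the number of *paths* in the circuit, which can be exponentially smaller than the logarithm of the number of constraints represented. Rates and prices play symmetric roles, so the same procedure, applied to prices, handles merging. We obtain three results.

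1. Acyclic data constraints of polylogarithmic depth, with a bounded number of merging steps along each chain, admit width-independent approximation in polylogarithmic time and nearly linear work (Theorem 1).
2. The depth may be arbitrary, at the cost of polynomial work, if the non-merging constraints have unit coefficients and a solution with entries between 1 and a polynomial (Theorem 2).
3. Exponential dependence on the number of merging steps is necessary, unless all of P admits a large parallel speedup (Theorem 3).

Sec. II gives the model, and Sec. III the algorithm. Sec. IV treats deep systems, Sec. V the implementation on end hosts, and Sec. VI lower bounds. Sec. VII reviews earlier work and Sec. VIII concludes. The proofs are in the appendices.

## II. Network Model

Let $x=(x_f)\ge0$ be the vector of flow rates. It is *feasible* if

$$Ax\le c,\qquad Bx\le0. \tag{1}$$

Receiver $h\in\{1,\dots,H\}$ obtains the rate $(Cx)_h$, so it may draw on several flows. Let $N\ge2$ bound the total number of rows, columns and nonzero entries of $A$, $B$ and $C$.

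Write $B=B^+-B^-$ for the positive and negative parts. In a row of $B$, the flows with negative coefficients are the *suppliers*, and those with positive coefficients are the *consumers*. A row is *simple* if it has one supplier, and *pooling* if it has several. For example:

- $x_g\le x_f$ is the relay constraint of [1], and is simple.
- $x_g+x_{g'}\le x_f$ says that $f$ carries two streams, and is simple.
- $x_g\le x_f+x_{f'}$ says that $g$ merges two substreams, and is pooling.

Row $r$ *precedes* row $r'$ if a consumer of $r$ is a supplier of $r'$. A *chain* is a sequence of rows, each preceding the next. We make two assumptions.

- **A1.** $A,C\ge0$ and $c>0$. Every column of $A$ and every row of $C$ is nonzero. Every row of $B$ has a supplier and a consumer.
- **A2.** The precedence relation has no cycle.

The *depth* $d$ is the largest number of rows in a chain. The *pooling depth* $k$ is the largest number of pooling rows in a chain. Both depend only on signs. Positive programs have $d=k=0$, and multicast trees have $k=0$. An upper limit on a rate is modeled by a private link. We do not impose the minimum rates of [1].

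## III. Optimal Resource Allocation

### A. Problem Formulation

Subject to (1), we maximize one of the following:

- **(a)** $\sum_h w_h\ln(Cx)_h$, where the weights $w_h>0$ sum to 1.
- **(b)** $\min_h(Cx)_h$.
- **(c)** $\sum_hU_h((Cx)_h)$, where each $U_h:\mathbb R_+\to\mathbb R_+$ is nondecreasing and concave.

With one receiver, (a) amounts to maximizing a nonnegative linear function. Objective (b) is mixed packing and covering with data constraints added. We count arithmetic operations, roots and evaluations of $U_h$ at unit cost. Finite precision is discussed in Appendix A.

### B. Dual Problem

A *region* is a compact convex set $K\subseteq\mathbb R_+^m$ that is closed under decreasing coordinates within $\mathbb R_+^m$. Its set of valid prices is

$$K^*=\{\lambda\ge0:\lambda\cdot z\le1\text{ for all }z\in K\}.$$

A *solver for $K$ with error $\eta$* takes a probability vector $w$, viewed as budgets, and returns $z\in K$ and $\lambda\in K^*$ such that

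$$z_i\lambda_i\ge e^{-\eta}w_i\quad\text{for every }i. \tag{2}$$

The prices certify approximate proportional fairness. For every $z'\in K$,

$$\sum_{i:w_i>0}w_i\frac{z_i'}{z_i}\le e^\eta\,\lambda\cdot z'\le e^\eta. \tag{3}$$

The box $[0,c]$ has a solver with error zero: take $z=c$ and $\lambda_i=w_i/c_i$. All our other solvers are built from this one.

### C. Algorithm

A *circuit* is an acyclic directed graph whose nodes are inputs and gates. Each edge $e=(u,v)$ has a coefficient $a_e>0$. On input $y\ge0$, input node $i$ has value $G_i(y)=y_i$. A *sum gate* $v$ has value $G_v(y)=\sum_{e=(u,v)}a_eG_u(y)$, and a *max gate* takes the maximum of the same terms. Empty sums and maxima are zero.

The *outputs* are the gates without outgoing edges, and every input must reach an output. Write $G(y)$ for the vector of output values. Let $\Pi$ be the largest number of paths from one input to the outputs.

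Table I turns a solver for $K$ into a solver for $G^{-1}K=\{y\ge0:G(y)\in K\}$. Each input spreads its budget over its paths. A sum gate divides its *rate* in proportion to the money entering it. A max gate offers its full rate on every incoming edge and divides its *price* instead. Money then moves toward paths that offered low rates.

**Table I. Algorithm**

> **Initialization.** Delete the nodes that cannot be reached from an input with $w_i>0$. Give every edge $e$ and output $o$ the weight $\omega_e=\omega_o=1$.
>
> **In rounds $t=1,\dots,T$:**
>
> 1. *Path weights.* Set $Z_o=\omega_o$ at outputs and $Z_u=\sum_{e=(u,v)}\omega_eZ_v$ elsewhere.
> 2. *Bids.* Set $b_i=w_i$ at inputs. Send $b_e=b_u\omega_eZ_v/Z_u$ along $e=(u,v)$. Let $b_v$ be the total entering gate $v$, and put $\theta_e=b_e/b_v$.
> 3. *Rates.* Call the inner solver with budgets $(b_o)$, using zero for deleted outputs, and obtain $(z,\lambda)$. Put $\phi_e=\theta_e/a_e$ if $e$ enters a sum gate, and $\phi_e=1/a_e$ if it enters a max gate.
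> 4. *Prices.* Set $q_o=\lambda_o$ at outputs and $q_u=\sum_{e=(u,v)}q_v\theta_e/\phi_e$ elsewhere.
> 5. *Update.* Set $\omega_e\leftarrow\omega_e/\phi_e$ and $\omega_o\leftarrow\omega_o/z_o$.
>
> **Output.** Repeat step 1. Return $y_i=Z_i^{-1/T}$ and the average price $\bar q_i$. Both are zero for deleted inputs.

A bar always denotes the arithmetic mean over the $T$ rounds.

**Lemma 1.** *Suppose that in every round $z,\lambda\ge0$ and $z_o\lambda_o\ge e^{-\eta}b_o$ for all outputs $o$. Then*

1. *$G(y)\le\bar z$;*
2. *$\bar q\cdot y'\le\bar\lambda\cdot G(y')$ for every $y'\ge0$;*
3. *$y_i\bar q_i\ge e^{-\eta}\,\Pi^{-1/T}w_i$ for every input $i$.*

One loop of Table I handles many consecutive layers of simple rows. Each layer of pooling rows costs two further nested loops, one of which exchanges rates and prices.

**Theorem 1.** *Assume A1 and A2. Let $0<\epsilon\le1$ and $D=d+1$. For some*

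$$\tau=O\!\left(\frac{(k+1)D\log(N/\epsilon)}{\epsilon}\right),$$

*a deterministic algorithm finds a feasible $x$ with the following guarantee for the respective objective.*

- *(a) In $\tau^{2k+2}$ rounds, $\sum_hw_h(Cx')_h/(Cx)_h\le e^\epsilon$ for every feasible $x'$. In particular, the objective is within $\epsilon$ of its optimum.*
- *(b) In $\tau^{2k+3}$ rounds, the objective is at least $e^{-\epsilon}$ times its optimum.*
- *(c) In $\tau^{2k+4}$ rounds, the objective is at least $1-\epsilon$ times its optimum.*

*A round takes parallel time $O(D\log(N/\epsilon))$. Its work is $O(N)$ in (a) and (b), and $O(N\log(N/\epsilon)/\epsilon)$ in (c).*

Lemma 1 and Theorem 1 are proved in Appendix A.

### D. Example

Consider a multicast tree with one receiver per flow and a 0/1 routing matrix. Flow $f$ has parent $f^p$ and crosses the links $\mathcal L(f)$. Represent it by a max gate over its receiver and its children, and represent each link by a sum gate. Use the box $[0,c]$ as the inner region. Let $\omega_{fl}$ be the product of the weights of edge $(f,l)$ and output $l$. Table I reduces to

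$$Z_f=Z_{f^p}+\sum_{l\in\mathcal L(f)}\omega_{fl},\qquad
\beta_f=\frac{w_f}{Z_f}+\sum_{g:\,g^p=f}\beta_g, \tag{4}$$

$$\mu_l=\frac1{c_l}\sum_{f:\,l\in\mathcal L(f)}\beta_f\omega_{fl},\qquad
\omega_{fl}\leftarrow\frac{\mu_l}{\beta_f}. \tag{5}$$

Here $\beta_f=b_f/Z_f$, and $Z_{f^p}=0$ for flows leaving the server.

After any number $T\ge1$ of rounds, the rates $x_f=Z_f^{-1/T}$ satisfy the data constraint because $Z_f\ge Z_{f^p}$. By Lemma 1 they satisfy the capacities, and $\sum_fw_fx_f'/x_f\le\Pi^{1/T}$ for every feasible $x'$. In this case $\Pi$ is the largest number of physical hops on an overlay route from the server.

In the five-flow example of [1], with equal weights, the first round has $Z=(2,2,5,7,7)$ and $\beta\propto(35,69,34,10,10)$. The server's link, of capacity 6, is divided into shares of about 2.02 and 3.98. The optimal rates on that link are 2 and 4. Since $\Pi=7$, twenty rounds guarantee a factor below 1.11.

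## IV. Data Constraints of Arbitrary Depth

### A. Depth Reduction

Long chains of simple rows can be shortened when they do not force the rates to grow quickly.

**Theorem 2.** *Assume A1 and A2. Suppose that the simple rows have entries in $\{-1,0,1\}$ and that, for a given $S$, some vector with all entries in $[1,S]$ satisfies them. Then Theorem 1 holds with $D=\log_2(NS)$, whatever the depth $d$. The work per round is polynomial in $N$, $\log S$ and $1/\epsilon$.*

The proof is in Appendix B.

### B. Consequences

The following problems have $k=0$ and polynomially bounded $S$. Each can therefore be approximated within $1+\epsilon$ in time polynomial in $\log N$ and $1/\epsilon$, with polynomial work.

**Order constraints.** Add any set of inequalities $x_g\le x_f$ to a mixed packing and covering program satisfying A1. After contracting cycles, Theorem 2 applies with $S=1$.

**Critical paths.** Let $t_{ij}$ be the time that job $j$ spends on machine $i$, where it progresses at rate $\sigma_{ij}$. Given a precedence order $\prec$ on the jobs, minimize $M$ subject to

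$$\sum_i\sigma_{ij}t_{ij}\ge1,\qquad \sum_jt_{ij}\le M,\qquad \sum_it_{ij}\le\pi_j\le M,$$

$$\pi_{j'}+\sum_it_{ij}\le\pi_j\quad\text{for }j'\prec j.$$

For related machines this is the makespan relaxation of Chudak and Shmoys [5]. Scaling to $M=1$ gives objective (b). We may take $S$ to be the number of job–machine pairs.

**Covering by a dynamic program.** Let $\mathcal E$ be a family of sets with union $\{1,\dots,n\}$. Suppose that a circuit of size $N$ with unit coefficients computes $\max_{E\in\mathcal E}\sum_{i\in E}y_i$ for all $y\ge0$. For nonzero demands $v\ge0$, linear programming duality gives

$$\min\Big\{\sum_Ez_E:\ z\ge0,\ \sum_{E\ni i}z_E\ge v_i\ \ \forall i\Big\}
=\max\Big\{v\cdot y:\ y\ge0,\ \max_{E\in\mathcal E}\sum_{i\in E}y_i\le1\Big\}.$$

Write each gate as simple rows and give every node capacity 1. At $y=\mathbf 1$, all nonzero gate values lie in $[1,n]$, so $S=n$ after zero gates are deleted. Case (a) with one receiver approximates this value, although $\mathcal E$ may be exponentially large.

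## V. Protocol Design

On a multicast tree, (4) and (5) can be run by the flow owners and link delegates of [1]. In each round, the values $Z_f$ travel down the tree and the values $\beta_f$ travel up. Each flow owner then sends its bid $\beta_f\omega_{fl}$ to the delegate of $l$, which replies with $\mu_l$.

Messages carry round numbers, and a host acts when its inputs for the round have arrived. The output is then the same under any finite message delays. There is no step size to tune to a delay bound. A round does take time proportional to the height of the tree, and the hosts must start from the common initialization.

Link delegates are unnecessary if the underlying congestion control is weighted proportionally fair in the sense of [6]. Given positive flow weights $b_f$ summing to 1, its equilibrium rates $z_f$ and the numbers $\lambda_f=b_f/z_f$ form an exact solver for $\{z\ge0:Az\le c\}$. The hosts can run Table I on top of it, with $\Pi$ equal to the height of the tree. They need no knowledge of routes or capacities.

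## VI. Lower Bounds

Theorem 1 is polynomial in $d$ for fixed $k$, but exponential in $k$. The next theorem explains the difference.

**Theorem 3.** *Given a layered NAND circuit of size $n$ and depth $\Delta$, together with its input, one can construct an instance with one receiver that satisfies A1, A2 and*

$$k\le d\le\log_2\Delta+O(\log\log n).$$

*The receiver's maximum rate is at least $1$ if the circuit accepts, and at most $1/2$ otherwise. The construction takes polylogarithmic time on $2^{O(\log^2n)}$ processors.*

The proof is in Appendix C. Evaluating such circuits is P-complete. Hence a $3/2$-approximation in Boolean parallel time $2^{o(k)}\operatorname{poly}(d,\log N)$, on quasi-polynomially many processors, would solve every problem in P in time $n^{o(1)}$ on quasi-polynomially many processors. A bound polynomial in $k$ would solve them all in polylogarithmic time.

Some restriction on deep systems is needed even when $k=0$. Goldwasser, Kalai and Rothblum [7] proved that every language in P has a public-coin interactive proof with a logarithmic-space, polynomial-time verifier. Create a flow for each time-stamped configuration of that verifier. A prover move or deterministic move gives rows $x_g\le x_f$, and a coin toss gives $(x_g+x_{g'})/2\le x_f$. Put a receiver at each accepting configuration. Give the initial configuration capacity 1 and all others capacity 3. If $p$ is the maximum acceptance probability, the optimum of (b) is $\min\{3,1/p\}$. Approximating it within a factor below 2 is therefore P-hard.

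## VII. Related Work

Price-based rate control was developed by Kelly, Maulloo and Tan [6] and by Low and Lapsley [8]. Cui et al. [1] introduced relay prices for overlay trees. Polylogarithmic algorithms for positive linear programs begin with [2], [3] and were sharpened in [9], [10], among others. Width-independent methods for fair packing appear in [11], [12]. We do not aim to improve the dependence on $\epsilon$ for those problems.

Some programs with negative coefficients have been treated individually. Examples are facility location [13], densest subgraph [14], and multicommodity flow on short paths [15]. Implicit packing and covering programs can be solved sequentially with a pricing oracle [16]. Bamas, Li and Rohwedder [17] study rounding for dynamic programs with added packing constraints. We know of no earlier parallel approximation scheme for the general classes in Theorems 1 and 2.

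Several ingredients are borrowed. Exact solutions of (2) come from the entropy splitting theorem for antiblocking corners [18], a finite-dimensional form of Lozanovskii's factorization. For one layer of sum gates, Table I is a proportional response rule [19], [20], related to the Arimoto–Blahut iteration. Maintaining path weights through edge weights follows [21]. Appendix B adapts the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [22]. The new steps are the coordinatewise guarantee for a whole circuit in Lemma 1, and its alternate use on rates and prices.

Theorem 3 encodes the sum-check protocol of [7] in link capacities. Kalai, Raz and Regev [23] earlier used delegation protocols to prove hardness of approximating linear programs in small space.

## VIII. Concluding Remarks

Fast parallel approximation extends from positive programs to acyclic data constraints of polylogarithmic depth and bounded pooling depth. Simple rows contribute polynomially to the running time, while pooling rows contribute exponentially, and conditionally must do so. A gap remains between the base $\operatorname{poly}(d,\log N,1/\epsilon)$ in the upper bound and the base 2 in the lower bound. We also do not know whether Theorem 2 can be achieved with nearly linear work.

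## Appendix A: Proof of Theorem 1

*Proof of Lemma 1:* Deleted nodes have value zero on vectors supported where $w$ is positive. Since $G$ is monotone, it suffices to consider the remaining circuit. There, all weights, bids and rates $z_o$ are positive. Money is conserved, so $\sum_ob_o=1$. The shares $\theta_e$ entering any gate sum to 1.

*Part 1.* Using the final weights, put $\zeta_u=Z_u^{-1/T}$ at every node. For $e=(u,v)$ we have $Z_u\ge\omega_eZ_v$ and $\omega_e=\prod_t\phi_e(t)^{-1}$. The arithmetic–geometric mean inequality gives

$$\zeta_u\le\Big(\prod_t\phi_e(t)\Big)^{1/T}\zeta_v\le\bar\phi_e\,\zeta_v. \tag{6}$$

At a sum gate, $\sum_ea_e\zeta_u\le\sum_e\bar\theta_e\zeta_v=\zeta_v$. At a max gate, $a_e\zeta_u\le\zeta_v$ for every incoming edge. Since $\zeta_i=y_i$, induction gives $G_v(y)\le\zeta_v$ everywhere. At an output, $\zeta_o=(\prod_tz_o(t))^{1/T}\le\bar z_o$.

*Part 2.* Fix a round. The ratio $\theta_e/\phi_e$ equals $a_e$ at a sum gate and $\theta_ea_e$ at a max gate. In both cases,

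$$\sum_{e=(u,v)}\frac{\theta_e}{\phi_e}G_u(y')\le G_v(y').$$

Multiply by $q_v$ and sum over the gates. By step 4, the left side becomes the sum of $q_uG_u(y')$ over all nodes other than outputs. Canceling the internal gates leaves $q\cdot y'\le\lambda\cdot G(y')$. Now average over the rounds.

*Part 3.* For a path $\pi$ from input $i$ to output $o$, let $\omega(\pi)=\omega_o\prod_{e\in\pi}\omega_e$. Then $Z_i=\sum_\pi\omega(\pi)$. Since $\theta_e=(b_u/b_v)\,\omega_e\,(Z_v/Z_u)$, the product of shares telescopes:

$$b_o\prod_{e\in\pi}\theta_e=\frac{w_i\,\omega(\pi)}{Z_i}.$$

Step 5 divides $\omega(\pi)$ by $z_o\prod_{e\in\pi}\phi_e$. Expanding step 4 over paths therefore gives

$$q_i(t)=\sum_\pi\lambda_o\prod_{e\in\pi}\frac{\theta_e}{\phi_e}
\ \ge\ e^{-\eta}\sum_\pi\frac{b_o\prod_{e\in\pi}\theta_e}{z_o\prod_{e\in\pi}\phi_e}
\ =\ e^{-\eta}w_i\frac{Z_i(t+1)}{Z_i(t)}. \tag{7}$$

Take the geometric mean over $t$. We have $Z_i(1)\le\Pi$ and $Z_i(T+1)^{1/T}=1/y_i$, so $\bar q_i\ge e^{-\eta}w_i\Pi^{-1/T}/y_i$. ∎

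For a matrix $M\ge0$, write $MK=\{y\ge0:y\le Mz\text{ for some }z\in K\}$.

**Lemma 2.** *Suppose that $K$ has a solver with error $\eta$.*

1. *With $T$ calls, we obtain a solver for $G^{-1}K$ with error $\eta+(\ln\Pi)/T$. Its rate vector $y$ satisfies $G(y)\le\bar z$.*
2. *Suppose each row of $M\ge0$ has between 1 and $\Pi$ nonzero entries. With $T$ calls, we obtain a solver for $MK$ with error $\eta+(\ln\Pi)/T$. Its rate vector is at most $M\bar z$.*
3. *With one call, we obtain a solver with error $\eta$ for the product of $K$ and a box.*

*Here $\bar z$ is the average of the rate vectors returned by the inner solver.*

*Proof:* For part 1, convexity gives $\bar z\in K$ and $\bar\lambda\in K^*$. The three conclusions of Lemma 1 then give feasibility of the rates, validity of the prices, and (2).

For part 2, run Table I on the circuit $y\mapsto M^{\mathsf T}y$, exchanging the two vectors returned by the inner solver. The hypothesis of Lemma 1 is symmetric in them. We obtain $y$ and $\bar q$ with

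$$M^{\mathsf T}y\le\bar\lambda,\qquad \bar q\cdot y'\le\bar z\cdot M^{\mathsf T}y'\quad\text{for all }y'\ge0.$$

The first inequality gives $y\cdot Mz'\le\bar\lambda\cdot z'\le1$ for $z'\in K$, so $y\in(MK)^*$. The second gives $\bar q\le M\bar z$. Return $\bar q$ as the rates and $y$ as the prices. Lemma 1(3) gives (2).

For part 3, solve each factor with its normalized budgets, and multiply its prices by its total budget. Return zeros for a factor with no budget. ∎

The *level* of a row is the largest number of pooling rows in a chain ending with that row. Let $X_j$ be the set of $x\ge0$ satisfying $Ax\le c$ and all rows of level at most $j$. Let

$$K_j=\{y\ge0:y\le x\text{ for some }x\in X_j\}.$$

Thus $X_k$ is the feasible set. Let $B_j$ consist of the pooling rows of level $j$.

Let $\operatorname{cl}_j(y)$ be the least vector above $y$ that satisfies the simple rows of level $j$. By A2 it is given by the recursion

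$$\operatorname{cl}_j(y)_f=\max\Big\{y_f,\ \max_r\sum_g\frac{B^+_{rg}}{|B_{rf}|}\operatorname{cl}_j(y)_g\Big\}, \tag{8}$$

where $r$ ranges over the simple rows of level $j$ with supplier $f$. This is a circuit of size $O(N)$ and depth $O(d+1)$.

**Lemma 3.** *We have $K_0=\{y\ge0:A\operatorname{cl}_0(y)\le c\}$. For $j\ge1$,*

$$K_j=(G^{j})^{-1}(M_jK_{j-1}),\quad\text{where}\quad
G^{j}(y)=\begin{pmatrix}I\\B_j^+\end{pmatrix}\operatorname{cl}_j(y),\quad
M_j=\begin{pmatrix}I\\B_j^-\end{pmatrix}.$$

*Given $x'\in X_{j-1}$ with $G^{j}(y)\le M_jx'$, one evaluation of (8) yields an $x\in X_j$ with $y\le x$.*

*Proof:* Rows of level 0 are simple, which gives the first statement. Let $j\ge1$ and $v=\operatorname{cl}_j(y)$. If $y\le x\in X_j$, then $v\le x$ and $B_j^+v\le B_j^+x\le B_j^-x$. Hence $G^j(y)\le M_jx$.

Conversely, suppose that $x'\in X_{j-1}$ satisfies $v\le x'$ and $B_j^+v\le B_j^-x'$. Let $E$ be the set of flows that supply a row of level below $j$ or a pooling row of level $j$. Put $x=x'$ on $E$ and $x=v$ elsewhere. Then $y\le v\le x\le x'$, so the capacities hold. Rows of level below $j$ hold because their suppliers are unchanged from $x'$ and their consumers have not increased.

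No consumer of a row of level $j$ lies in $E$. Indeed, any row that it supplies has level at least $j$, and at least $j+1$ if that row is pooling. These consumers therefore have their values from $v$. The simple rows of level $j$ hold because $v$ satisfies them and $x\ge v$. The pooling rows hold because

$$B_j^+x=B_j^+v\le B_j^-x'=B_j^-x.$$ ∎

*Proof of Theorem 1:* Start from the exact solver for $[0,c]$. By Lemmas 2 and 3, one loop gives a solver for $K_0$. Two more loops lead from $K_{j-1}$ to $K_j$. A last loop gives a solver for $R=CK_k$, the region of receiver rates. This makes $2k+2$ nested loops.

By A1, every circuit input reaches an output, and neither $M_j$ nor $C$ has a zero row. Each circuit has size $O(N)$ and depth $O(D)$, so $\ln\Pi=O(D\log N)$. Errors add over the loops. A suitable $T=O((k+1)D\log(N/\epsilon)/\epsilon)$ makes their total at most $\epsilon/3$, including the additional loops below. With $J$ nested loops there are at most $2T^J$ rounds, each making a constant number of passes over one circuit.

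To recover flow rates, attach a *witness* to each returned rate vector $y$. For $y\in K_j$ it is an $x\in X_j$ with $y\le x$. For $y\in MK_j$ it is an $x\in X_j$ with $y\le Mx$. For $K_0$, use $\operatorname{cl}_0(y)$. The average of witnesses is a witness for the average. Hence the bounds in Lemma 2, with the last statement of Lemma 3, carry witnesses through every loop.

*(a)* Apply (3) to $R$. The bound on the logarithmic objective follows from Jensen's inequality.

*(b)* Apply Lemma 2(1) to $R$ and the circuit $s\mapsto s\mathbf 1$. The resulting region is the interval $[0,s^*]$, where $s^*$ is the optimum. By (3), the returned rate is at least $e^{-\epsilon}s^*$.

*(c)* Put $\xi=\epsilon/3$. First use (a), with equal weights, to find $s\in R$ such that every $s'\in R$ satisfies $s_h'\le eHs_h$. For each $h$, take a geometric grid of ratio $1+\xi$ from $\xi s_h$ to at least $eHs_h$. Let $\hat U_h$ interpolate linearly between $(0,0)$ and the values of $U_h$ on this grid.

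The function $\hat U_h$ is concave and nondecreasing, and $\hat U_h\le U_h$ on its range. Concavity and nonnegativity give $\hat U_h(a)\ge U_h(a)/(1+\xi)$ for $a\ge\xi s_h$ in that range. If $s^*$ is optimal, evaluating at $(1-\xi)s^*+\xi s$ shows that

$$\max_R\sum_h\hat U_h\ \ge\ (1-2\xi)\max_R\sum_hU_h.$$

Introduce a variable $u_{hi}$ for each linear piece, bounded by the length of that piece. The vectors $u$ with $(\sum_iu_{hi})_h\in R$ form the preimage of $R$ times a box under a circuit of sum gates. Take the image of this region under the row vector of slopes; if all slopes vanish, the problem is trivial. The image is the interval $[0,\max_R\sum_h\hat U_h]$. Lemma 2 solves it with two more loops, on circuits of size $O(N\log(N/\epsilon)/\epsilon)$. The witness has utility at least $e^{-\xi}(1-2\xi)\ge1-\epsilon$ times the optimum. ∎

*Finite precision.* Table I uses no subtraction. For rational input, use floating-point numbers with mantissas of $O(\log(ND/\epsilon))$ bits, and regard the stored weights as exact. Everything computed from them in one round then has relative error at most $\delta$, where $\delta$ can be any fixed power of $\epsilon/(ND)$.

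Inequalities (6) and (7) lose a factor $e^{O(\delta)}$ per edge. The $T$-th root prevents these losses from compounding across rounds. Dividing both outputs by $e^{O(D\delta)}$ restores parts 1 and 2 of Lemma 1 and adds $O(D\delta)$ to the error. Exponents grow by $O(1)$ bits per parallel step. Thus, for fixed $k$ and polylogarithmic $D$ and $1/\epsilon$, the optimal value of (b) can be approximated in Boolean NC. This includes linear objectives.

## Appendix B: Proof of Theorem 2

It suffices to replace (8) by a shallow circuit for the same function. Fix a level and write $\operatorname{cl}$ for its closure. For a simple row $r$ of that level, let $f_r$ be its supplier and $\Gamma_r$ its set of consumers.

**Lemma 4.** *Under the hypotheses of Theorem 2, $\operatorname{cl}$ has a circuit of depth $O(\log(NS))$, size $N^{O(1)}\log(NS)$, and fan-in and fan-out $N^{O(1)}$.*

*Proof:* A *derivation* from $f$ is either a leaf labeled $f$, or a row $r$ with $f_r=f$ together with a derivation from each $g\in\Gamma_r$. Its *value* is the sum of $y$ over its leaves, and its *size* is the number of occurrences of rows in it. By (8), $\operatorname{cl}(y)_f$ is the largest value of a derivation from $f$. Since $\operatorname{cl}(\mathbf 1)\le S\mathbf 1$, a derivation has at most $S$ leaves, and hence size at most $NS$.

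A *context* from $f$ to $g$ is a derivation from $f$ with one marked leaf labeled $g$, which is omitted from the value. Whether a context exists is a reachability question. Below, $Q_j(f,g)$ is defined only when one exists, and only defined terms are used. Set $P_0(f)=y_f$ and $Q_0(f,g)=0$, and let

$$P_j(f)=\max\Big\{P_{j-1}(f),\ \max_r\Big[Q_{j-1}(f,f_r)+\sum_{u\in\Gamma_r}P_{j-1}(u)\Big]\Big\},$$

$$Q_j(f,g)=\max_{r,\ v\in\Gamma_r}\Big[Q_{j-1}(f,f_r)+Q_{j-1}(v,g)+\sum_{u\in\Gamma_r\setminus\{v\}}P_j(u)\Big].$$

Each term corresponds to gluing derivations and contexts at a row. By induction, $P_j(f)$ is at most the best value of a derivation from $f$, and $Q_j(f,g)$ is at most the best value of a context from $f$ to $g$.

Conversely, we claim that they are at least the values of all such derivations and contexts of size below $2^j$. This is clear for size zero. Let the size be $n$, with $1\le n<2^j$.

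In a derivation, choose a deepest row whose subtree has size greater than $n/2$. The context above that row and the derivations below it all have size at most $n/2<2^{j-1}$. The claim for $P_j$ follows by induction.

In a context, choose the deepest such row on the path to the marked leaf. The contexts above and below it have size at most $n/2$. Its other subtrees have size below $2^j$, so the claim for $P_j$ applies to them. This proves the claim for $Q_j$.

Hence $P_j=\operatorname{cl}(y)$ once $2^j>NS$. Gates that reach no output are discarded. ∎

*Proof of Theorem 2:* Reachability and the levels of the rows can be computed in polylogarithmic time by repeated squaring. The circuits of Lemma 4 have $\ln\Pi=O(\log(NS)\log N)$. Use them in place of (8) throughout Appendix A. ∎

## Appendix C: Proof of Theorem 3

*Queries.* Pad each layer of the circuit to $2^m$ gates, with $2\le m=O(\log n)$. Put $L=\Delta(2m+1)$, and choose a prime field $\mathbb F$ with $2mL\le|\mathbb F|\le4mL$.

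Let $V_j:\mathbb F^m\to\mathbb F$ be the multilinear extension of the gate values in layer $j$, where layer 0 is the input. Let $W_j(p,a,b)$ be the multilinear extension of the predicate "gate $p$ of layer $j$ has first input $a$ and second input $b$." Then

$$V_j(p)=\sum_{a,b\in\{0,1\}^m}W_j(p,a,b)\,\big(1-V_{j-1}(a)V_{j-1}(b)\big), \tag{9}$$

because both sides are multilinear in $p$ and agree on $\{0,1\}^m$.

For $j\ge1$, a *query* $Q=(j,p,r)$ has $p\in\mathbb F^m$ and a string $r$ of at most $2m$ field elements. Its *answer* is the sum (9) with the first $|r|$ summation variables fixed to $r$. The *final* queries are $(0,p,\emptyset)$, with answers $V_0(p)$.

A non-final query has a successor $Q_t$ for each $t\in\mathbb F$, and a decoding rule for univariate polynomials $g$:

- If $|r|<2m$, then $Q_t=(j,p,rt)$ and $\operatorname{dec}_Q(g)=g(0)+g(1)$.
- If $r=(a,b)$ has length $2m$, then $Q_t=(j-1,\ a+t(b-a),\ \emptyset)$ and $\operatorname{dec}_Q(g)=W_j(p,a,b)(1-g(0)g(1))$.

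In both cases there is a polynomial $g_Q$ of degree at most $m$ such that the answer of $Q_t$ is $g_Q(t)$, and the answer of $Q$ is $\operatorname{dec}_Q(g_Q)$.

Start from $Q^0=(\Delta,\text{output gate},\emptyset)$ and repeatedly choose $t$ uniformly. A final query is reached after exactly $L$ steps. Let $\mu(Q)$ be the probability of visiting $Q$, and discard queries with $\mu(Q)=0$. The probabilities of the non-final queries sum to $L$.

*An overlay graph.* The vertices are claims $(Q,s)$ with $s\in\mathbb F$. A claim is *true* if $s$ is the answer of $Q$. The source is $(Q^0,1)$, and the targets are the true final claims.

For each non-final $Q$, each polynomial $g$ of degree at most $m$, and each $t\in\mathbb F$, create an arc $(Q,g,t)$ from $(Q,\operatorname{dec}_Q(g))$ to $(Q_t,g(t))$. For each non-final $Q$ and each polynomial $g^*$ of degree at most $m$, create a physical link $(Q,g^*)$ of capacity $m\mu(Q)/|\mathbb F|$. It is shared by the arcs

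$$\{(Q,g,t):\ g\ne g^*,\ g(t)=g^*(t)\}.$$

**Lemma 5.** *If the circuit accepts, one unit of flow can be sent from the source to the targets within the link capacities. Otherwise at most $1/2$ can be sent.*

*Proof:* If the circuit accepts, send $\mu(Q)/|\mathbb F|$ along every arc $(Q,g_Q,t)$. This is a unit flow through true claims. Distinct polynomials of degree at most $m$ agree at no more than $m$ points, so each link is within its capacity.

If the circuit rejects, the source is false. Every path to a target then contains an arc $(Q,g,t)$ from a false claim to a true one. For this arc, $g\ne g_Q$ and $g(t)=g_Q(t)$, so it crosses the link $(Q,g_Q)$. These links have total capacity $mL/|\mathbb F|\le1/2$. ∎

*Proof of Theorem 3:* It remains to express this flow problem with short chains. Delete the vertices that lie on no path from the source to a target. If none remain, the circuit rejects, and we output a trivial instance.

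Bisect the interval of $L$ steps recursively. For an interval of one step, the variables are its arcs. For a longer interval, create a variable for each triple $(u,v,w)$ of vertices in its first, dividing and last layers such that a path runs through all three. This variable has *ends* $(u,w)$ and *halves* $(u,v)$ and $(v,w)$. The ends of an arc are its endpoints.

For every interval other than the whole, and every connected pair of vertices spanning it, impose one row:

$$\sum(\text{parent-interval variables having the pair as a half})\ \le\ \sum(\text{variables of the interval having the pair as ends}).$$

Keep the physical links, and give every variable a private link of capacity 1. The receiver's rate is the sum of the variables of the whole interval. Assumptions A1 and A2 hold, and

$$d\le\lceil\log_2L\rceil=\log_2\Delta+O(\log\log n).$$

A unit flow, decomposed into paths, gives a feasible solution of rate 1: set each variable to the amount passing through its arc or triple. Conversely, take a feasible solution and expand it from the top, splitting the demand for each pair among the variables with those ends in proportion to their values. By the rows above, no variable is assigned more than its value. The result is a flow of the same rate within the link capacities. Lemma 5 gives the stated gap.

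The instance has size $|\mathbb F|^{O(m)}=2^{O(\log^2n)}$. Its construction requires $V_0$, the $W_j$, the probabilities $\mu(Q)$ and reachability, but no answer to a non-final query. Explicit sums and iterated matrix products compute these in polylogarithmic time on $2^{O(\log^2n)}$ processors. ∎
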